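# A Gauss–Markov theory of complexity for overparameterized models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum description length (MDL) complexities for overparameterized models are built from ridge estimators, whose guarantees use only the mean and covariance of the noise. We ask what any estimator, for any model, can achieve under these Gauss–Markov assumptions. First, we prove a Gauss–Markov theorem that assumes neither linearity nor unbiasedness. For every design and every estimator, a single ridge estimator has at most twice its worst-case risk on all boxes in the eigenbasis of the design, simultaneously. Second, we define a spectral complexity, GM-COMP, and show that it determines the minimax risk within a factor of four for every norm constraint, design and test covariance. For in-sample error, GM-COMP is the largest effective rank of a covariance matrix supported on the model. We prove that this rank controls the risk of every compact model, convex or not, up to a square and a logarithm. Third, on convex models, ridge regression needs at most the square of the optimal effective number of parameters, up to a constant, and the exponent is sharp. Finally, description length in bits does not control the risk. A Reed–Muller construction shows that this remains so for $n$ responses observed in $n^{1-\varepsilon}$ independent repetitions.

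## 1 Introduction

A complexity measure is meant to say how much error a model incurs when it is fitted to noisy data. For a linear model with $d$ features and $n>d$ observations, the classical answer is the parameter count. Least squares has mean squared error (MSE) $\sigma^2d/n$, and by the Gauss–Markov theorem no linear unbiased estimator does better. This justification assumes only that the noise is centered and uncorrelated, with variance $\sigma^2$. It says little about overparameterized models, in which the useful estimators are biased and often nonlinear.

Dwivedi, Singh, Yu and Wainwright (2023) proposed a replacement for the parameter count, called MDL-COMP. It is defined through codes induced by ridge estimators, and it depends on the spectrum of the design. They proved that the optimal redundancy of these codes bounds the in-sample MSE. They also proved that the optimal code is minimax *among ridge codes* over all centered noise distributions with bounded covariance. They note that the restriction to ridge may overstate the true complexity, and they ask about out-of-sample error, $\ell_1$-regularization and neural networks.

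This raises two questions. Under the second-moment assumptions that support the ridge theory, how much is lost by considering only ridge estimators? And what is the complexity of a general model under those assumptions? For Gaussian noise, the loss can be polynomial in $n$ (Donoho et al., 1990), and in-sample complexity is governed by metric entropy (Neykov, 2023). Both answers change under second-moment assumptions.

**Our contributions:** Theorem 1 shows that the ridge family of Dwivedi et al. is a complete class up to a factor of two, when risk is measured over boxes. The comparison includes thresholding rules and every data-driven choice of the regularization parameter.

We then define GM-COMP. Theorem 2 shows that it characterizes the minimax out-of-sample risk of every norm ball, and that a weighted least squares estimator attains it. Theorem 3 treats in-sample risk for arbitrary compact models. Theorem 4 determines, up to a logarithm, the largest possible in-sample advantage of nonlinear estimators on a convex model. Theorem 5 shows that independent repetitions restore the Gaussian rates for all models only when their number is nearly $n$.

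**Organization:** Section 2 fixes notation and reviews earlier work, and Section 3 defines the complexity. Section 4 states the results and their consequences, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Background on estimation under second-moment assumptions

### 2.1 Basic set-up

We observe
$$y=X\theta+\xi\in\mathbb R^n,\qquad \theta\in\Theta\subset\mathbb R^d,$$
where the design $X$ is fixed and $\sigma>0$ is known. The noise law is an unknown member of
$$\mathcal P_{\rm bndvar}=\{P:\ \mathbb E_P\,\xi=0,\ \ \mathbb E_P\,\xi\xi^\top\preceq\sigma^2I_n\},$$
which is the class used in the minimax codelength theorem of Dwivedi et al.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$ for $\Sigma\succeq0$. An estimator is any Borel map $\delta:\mathbb R^n\to\mathbb R^d$. Its risk and the minimax risk are
$$R(\delta,\theta)=\sup_{P\in\mathcal P_{\rm bndvar}}\mathbb E_P\|\delta(y)-\theta\|_\Sigma^2,\qquad R^\star(\Theta)=\inf_\delta\sup_{\theta\in\Theta}R(\delta,\theta).$$
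If $\Sigma$ is the second-moment matrix of the test covariates, this is the excess test MSE. We call $\Sigma=X^\top X$ the *in-sample loss*; its risk is $n$ times the in-sample MSE.

Nonlinear models fit this notation. Let $\theta$ list the values of the regression function at the training and test points, and let $X$ select the training values.

### 2.2 Ridge estimators and ridge codes

Fix a decomposition $X^\top X=U\,\mathrm{diag}(\rho_1,\dots,\rho_d)U^\top$, where $U$ has columns $u_i$, and put $w=U^\top\theta$. Dwivedi et al. consider the estimators
$$\hat\theta_\Lambda=(X^\top X+\Lambda)^{-1}X^\top y,\qquad \Lambda=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)U^\top .$$
We allow $\lambda_i\in[0,\infty]$, and estimate $w_i$ by zero when $\rho_i=0$. If $\Sigma=U\,\mathrm{diag}(s_i)U^\top$, then
$$R(\hat\theta_\Lambda,\theta)=\sum_is_i\Big[(1-a_i)^2w_i^2+\frac{\sigma^2a_i^2}{\rho_i}\Big],\qquad a_i=\frac{\rho_i}{\rho_i+\lambda_i},\tag{1}$$
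where the bracket is read as $w_i^2$ when $\rho_i=0$.

The code induced by $\hat\theta_\Lambda$ is the distribution $\mathcal N(0,\sigma^2(I+X\Lambda^{-1}X^\top))$. Its redundancy is minimized at $\Lambda_{\rm opt}$, given by $\lambda_i=\sigma^2/w_i^2$, and the minimum is $\frac12\sum_i\log(1+\rho_iw_i^2/\sigma^2)$. Dwivedi et al. show that $\Lambda_{\rm opt}$ also minimizes the in-sample risk within the ridge family.

### 2.3 Optimality of linear rules

**Known results:** For Gaussian noise, linear rules are asymptotically minimax on ellipsoids (Pinsker, 1980) and within a factor 1.25 of minimax on boxes (Donoho et al., 1990). They are within a logarithmic factor on intersections of ellipsoids (Juditsky and Nemirovski, 2018). On $\ell_1$-balls and many Besov bodies they are polynomially suboptimal (Donoho and Johnstone, 1998).

Under moment assumptions alone, Hansen (2022) removed linearity from the Gauss–Markov theorem while keeping unbiasedness. Portnoy (2022) and Pötscher and Preinerstorfer (2024) showed that unbiasedness over so wide a class already forces linearity. Wilczyński (2007) studied the minimaxity of linear rules under ellipsoidal constraints.

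A separate literature treats many independent copies of a noise vector with bounded covariance (Lugosi and Mendelson, 2019). In that setting Peng, Prasadan and Neykov (2026) obtain the Gaussian rate under star-shaped constraints, provided the number of copies is at least of the order of the largest local entropy.

**Challenges with general models:** We know of no general minimax theory for a single response vector under $\mathcal P_{\rm bndvar}$. Entropy arguments need exponential tail bounds, which second moments do not provide. Sample splitting is also unavailable, since uncorrelated responses can be strongly dependent.

## 3 A covariance-based complexity

### 3.1 Defining GM-COMP

For a finitely supported distribution $\pi$ on $\Theta$, let $C_\pi$ be its covariance matrix, and let $G_\pi=XC_\pi X^\top/\sigma^2$. The eigenvalues of $G_\pi$ are the signal-to-noise ratios in the different directions of the response space. We define
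$$\text{GM-COMP}(\Theta)=\sup_\pi\frac{\operatorname{tr}(\Sigma C_\pi)}{\max\{1,\|G_\pi\|\}}.\tag{2}$$
For the in-sample loss this equals $\sigma^2r(\Theta)$, where
$$r(\Theta)=\sup_\pi\frac{\operatorname{tr}G_\pi}{\max\{1,\|G_\pi\|\}}.\tag{3}$$
The number $r(\Theta)$ is the largest effective rank of a covariance supported on the model, with signals below the noise level discounted. It is at most $\min\{n,d\}$, and it equals $\operatorname{rank}X$ when $\Theta=\mathbb R^d$.

The mean of an integrable random vector lies in the convex hull of its range. Hence every distribution on $\Theta$ with finite second moments shares its first two moments with a finitely supported one, and may be used in (2) and (3).

### 3.2 Relation with MDL-COMP

Allow the ridge code an arbitrary center and an arbitrary penalty matrix. Its redundancy under Gaussian noise, averaged over $\pi$, is minimized by matching moments. The minimum is $\frac12\log\det(I+G_\pi)$, which lies between $\frac{\log2}2\operatorname{tr}G_\pi$ and $\frac12\operatorname{tr}G_\pi$ when $\|G_\pi\|\le1$.

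For convex $\Theta$, shrinking $\pi$ toward its mean shows that only such priors are needed in (3). So, up to constants, $r(\Theta)$ is *the largest optimal ridge redundancy among priors whose signal-to-noise ratio is at most one in every direction*.

## 4 Main results

We first compare arbitrary estimators with ridge estimators, and then turn to general models and to repeated measurements. The letters $c$ and $C$ denote positive universal constants.

### 4.1 Every estimator is nearly dominated by a ridge estimator

The box generated by $\theta$ is
$$B(\theta)=\{\theta':\ |u_i^\top\theta'|\le|u_i^\top\theta|\ \text{ for all }i\}.$$

**Theorem 1.** *Let $X$ be any design, and let $\Sigma$ be diagonal in the basis $U$, as is the case for $\Sigma=X^\top X$ and $\Sigma=I_d$.*

*(a) For every estimator $\delta$ there is a non-random $\Lambda$ such that*
$$R(\hat\theta_\Lambda,\theta)\le2\sup_{\theta'\in B(\theta)}R(\delta,\theta')\qquad\text{for all }\theta\in\mathbb R^d.$$

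*(b) For every $\theta$, the estimator $\hat\theta_{\Lambda_{\rm opt}}$ is exactly minimax on $B(\theta)$ among all estimators, and*
$$R^\star(B(\theta))=\sum_i\frac{s_iw_i^2}{1+\rho_iw_i^2/\sigma^2}.$$

*(c) If $X$ has full column rank and $\sup_{\theta\in\mathbb R^d}R(\delta,\theta)<\infty$, then $R(\delta,\theta)\ge\sigma^2\operatorname{tr}(\Sigma(X^\top X)^{-1})$ at every $\theta$. This part holds for every $\Sigma\succeq0$.*

The proof is in Appendix A.2.

The main assertion is (a). Call $\Theta$ *solid* if it contains $B(\theta)$ whenever it contains $\theta$. Then one ridge estimator matches $\delta$ within a factor of two on all solid models at once. For an orthogonal design, the solid models include sparse vectors, $\ell_p$-balls for every $p>0$, and Besov bodies. The slow linear rates of Donoho and Johnstone (1998) are therefore the minimax rates under $\mathcal P_{\rm bndvar}$.

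Part (b) is in the vein of Wilczyński (2007). It shows that the regularization defining MDL-COMP is optimal beyond the ridge family. Part (c) is the conclusion of the Gauss–Markov theorem, with bounded risk replacing both linearity and unbiasedness.

### 4.2 GM-COMP characterizes the minimax risk

**Theorem 2.** *Let $X$ and $\Sigma$ be arbitrary.*

*(a) Every model satisfies $R^\star(\Theta)\ge\frac12\,\text{GM-COMP}(\Theta)$. Every compact model satisfies $R^\star(\Theta)\le\text{GM-COMP}(\Theta-\Theta)$.*

*(b) If $\Theta$ is compact, convex and symmetric about the origin, then*
$$\tfrac12\,\text{GM-COMP}(\Theta)\le R^\star(\Theta)\le2\,\text{GM-COMP}(\Theta).$$
*Moreover, for some non-random $M\succeq0$, the estimator $\hat\theta\in\arg\min_{\theta\in\Theta}\|y-X\theta\|_M^2$ has risk at most $4\,\text{GM-COMP}(\Theta)$ throughout $\Theta$.*

The proof is in Appendix A.3. It can be viewed as a stochastic form of the radius-of-information argument in optimal recovery (Micchelli and Rivlin, 1977).

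Part (b) covers the $\ell_1$ norm, the nuclear norm and the variation norm of two-layer networks, under any covariate shift. Part (a) brackets the risk of any family with $\Theta_k-\Theta_k\subset\Theta_{2k}$ between the complexities at sizes $k$ and $2k$. Examples are bounded sparse vectors, bounded low-rank matrices, and deep networks with bounded weights indexed by their width.

The lower bound does not rely on heavy tails. Its noise is a centered copy of the signal, so it is bounded whenever the signals are. The bound also holds if the noise covariance must equal $\sigma^2I_n$.

We next apply the theorem to two of the models that Dwivedi et al. ask about.

**Corollary 1.** *Consider the in-sample loss.*

*(a) Suppose the columns of $X$ have squared norm $n$, and $\|X\|^2\le\kappa d$. If $\Theta$ contains the vectors $\pm be_j$ and lies in the $\ell_1$-ball of radius $b$, then*
$$\tfrac12\min\{b^2,\sigma^2/\kappa\}\le R^\star(\Theta)/n\le\min\{b^2,\sigma^2\}.$$

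*(b) For each $k\ge1$ there is a function $g:\mathbb R\to\mathbb R$, a linear combination of $k+1$ ReLU units, with the following property. Let $x_1,\dots,x_n\in\mathbb R^p$ be unit vectors with $|\langle x_i,x_j\rangle|\le n^{-1/k}$ for $i\ne j$. Then the model $\{x\mapsto g(\langle v,x\rangle):v\in\mathbb R^p\}$ has $R^\star/n\ge\sigma^2/4$.*

The proof is in Appendix A.4.

In (a), $\kappa$ is of constant order for a normalized Gaussian design with $d\ge n$. The model $\{\pm be_j\}$ costs only $\log(2d)$ nats to describe, yet it cannot be estimated consistently. In (b), the network has $p$ free parameters, and random covariates meet the hypothesis for $n$ up to order $(p/\log p)^{k/2}$, for fixed $k$. Thus neither a count of bits nor a count of parameters bounds the risk, whereas ridge redundancy does.

### 4.3 Effective rank controls arbitrary models

A difference set can be much richer than the model. For example, the differences of step functions include every spike. Our next result bounds the risk by the complexity of $\Theta$ itself, with no convexity, symmetry or smoothness.

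**Theorem 3.** *For the in-sample loss and every compact $\Theta$, with $r=r(\Theta)$,*
$$\frac r2\le\frac{R^\star(\Theta)}{\sigma^2}\le C\,r(1+r)\log\Big(e+\frac{\operatorname{diam}(X\Theta)}\sigma\Big).$$

The proof is in Appendix A.5.

A natural approach is to examine the top principal direction of the model, restrict the model, and repeat. This fails because later directions depend on the noise, and second moments say nothing about adaptively chosen directions. We instead reweight the prior so that its variance becomes small while pairs of confusable parameters stay together. The linear reweightings come from stochastic localization (Eldan, 2013), and the requirement to keep pairs together is modeled on expander decompositions of graphs.

We do not know whether the square is necessary. For finite models, the gap can be closed by a less explicit quantity.

**Proposition 1.** *Let $\Theta$ be finite and $\Sigma$ arbitrary. Consider families of functions $q_\theta(y)=c_\theta+\|y-X\theta\|_{M_\theta}^2$, with $c_\theta\ge0$ and $M_\theta\succeq0$, such that*
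$$\|\theta-\theta'\|_\Sigma^2\le q_\theta(y)+q_{\theta'}(y)\qquad\text{for all }\theta,\theta'\in\Theta,\ y\in\mathbb R^n.$$
*Let $V$ be the infimum of $\max_\theta(c_\theta+\sigma^2\operatorname{tr}M_\theta)$ over these families. Then $V/4\le R^\star(\Theta)\le2V$.*

The proof is in Appendix A.6. Each pair of parameters contributes one linear matrix inequality, so $V$ is the value of a semidefinite program. The associated estimator minimizes $q_\theta(y)$, which has the form of a two-part codelength with Gaussian codes.

### 4.4 The largest advantage of nonlinear estimators

Theorem 1 concerns solid models. We now determine how far ridge regression can fall behind on a general convex model. By a *centered ridge estimator* we mean a rule of the form
$$\bar\theta+C_0X^\top(XC_0X^\top+\sigma^2I)^{-1}(y-X\bar\theta),\qquad C_0\succeq0,$$
which has center $\bar\theta$ and penalty matrix $\sigma^2C_0^{-1}$.

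**Theorem 4.** *Consider the in-sample loss.*

*(a) For every compact convex $\Theta$, some centered ridge estimator has worst-case risk at most*
$$360\,\sigma^2r(1+r)\le C\,R^\star(\Theta)\big(1+R^\star(\Theta)/\sigma^2\big).$$

*(b) For every integer $k\ge3$ there is a design for which the unit $\ell_1$-ball has $R^\star\le C\sigma^2k$, while every affine estimator has worst-case risk at least $c\,\sigma^2k^2/\log k$.*

The proof is in Appendix A.7. For symmetric sets, part (a) parallels the classical comparison of Kolmogorov and Gelfand widths (Pietsch, 1974). Restricted invertibility lets us dispense with symmetry. Part (b) is a compressed sensing design, in which a few very accurate responses determine the others nonlinearly. It shows that the factor of two in Theorem 1 does not extend to all convex models.

### 4.5 Independent repetitions

Suppose that we observe $m$ independent copies of $y=\theta+\xi$, with a common noise law in $\mathcal P_{\rm bndvar}$. For Gaussian noise and a finite model, least squares has risk $O(\sigma^2\log|\Theta|/m)$. Local entropies in $\mathbb R^n$ are $O(n)$, so the condition of Peng et al. (2026) always holds once $m$ is of order $n$. For sparse vectors, coordinatewise medians of means need only logarithmically many repetitions, and one might hope for the same in general.

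**Theorem 5.** *For every integer $h\ge2$ and infinitely many $n$, there are a finite set $\Theta\subset\mathbb R^n$ and a number of repetitions $m\ge n^{(1-1/h)^2}/(4\,h!)$ for which the minimax squared Euclidean risk is at least*
$$\frac{n^{1/h^2}}{8\log n}\cdot\frac{\sigma^2\log|\Theta|}{m}.$$

The proof is in Appendix A.8. For every $\varepsilon>0$, a polynomial gap from the Gaussian rate therefore survives $n^{1-\varepsilon}$ repetitions. The construction borrows the random line queries used to decode Reed–Muller codes locally (Yekhanin, 2012). The points of a line are pairwise independent, which keeps the covariance small, but together they carry little information.

## 5 Discussion

### 5.1 Consequences for MDL-based complexity and tuning

The results support the use of ridge codes in defining complexity. Under $\mathcal P_{\rm bndvar}$, ridge estimators lose at most a factor of two on solid models, and a localized ridge redundancy gives the order of the in-sample risk on every norm ball. For fixed $\Sigma$, GM-COMP cannot increase when observations are added, and cannot decrease when the model is enlarged. It therefore has no double descent peak, in line with the view of Dwivedi et al. that the peak is due to the estimator.

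The results also limit what can be proved about tuning. By Theorem 1(a), neither MDL nor cross-validation improves on a fixed penalty matrix by more than a factor of two in worst-case risk over boxes. Any guarantee of adaptivity must use more about the noise than its covariance. The same holds for the in-sample benefits of sparsity and feature learning in Corollary 1.

### 5.2 Future directions

The main open question is whether $R^\star/\sigma^2$ is of order $r$, up to logarithms, for every model. We have proved this for symmetric convex models, but only the quadratic bound in general. We have not found the best constant in Theorem 1(a), and we give no efficient algorithm for computing GM-COMP or the matrix $M$ in Theorem 2. It would also be useful to know how the rates move toward the Gaussian ones under $k$-wise independent noise.

## Appendix A. Proofs

We begin with three lemmas, and then prove the results in the order in which they were stated.

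### A.1 Auxiliary lemmas

**Lemma 1.** *For every estimator $\delta$ and every finitely supported $\pi$,*
$$\mathbb E_{\theta\sim\pi}R(\delta,\theta)\ge\frac{\operatorname{tr}(\Sigma C_\pi)}{2\max\{1,\|G_\pi\|\}}.$$

*Proof.* Let $q=1/\max\{1,\|G_\pi\|\}$, and let $\bar\theta$ be the mean of $\pi$. Take independent $\theta,\theta'\sim\pi$ and $\beta\sim\mathrm{Bernoulli}(q)$, and put $\xi=\beta X(\theta'-\bar\theta)$. This noise is centered and has covariance $qXC_\pi X^\top\preceq\sigma^2I$. When $\beta=1$, the response $y=X(\theta+\theta'-\bar\theta)$ is symmetric in $\theta$ and $\theta'$. Hence
$$\mathbb E\|\delta(y)-\theta\|_\Sigma^2\ge\frac q2\,\mathbb E\big[\|\delta(y)-\theta\|_\Sigma^2+\|\delta(y)-\theta'\|_\Sigma^2\ \big|\ \beta=1\big]\ge\frac q4\,\mathbb E\|\theta-\theta'\|_\Sigma^2=\frac q2\operatorname{tr}(\Sigma C_\pi).$$
Adding independent Gaussian noise, so that the covariance equals $\sigma^2I$, does not affect the argument. ∎

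**Lemma 2.** *(a) Let $F:\mathcal V\to[0,\infty)$ and $z:\mathcal V\to\mathbb R^n$ be maps on a set $\mathcal V$, with $z(v_0)=0$ for some $v_0$. Suppose that $\mathbb EF\le Q<\infty$ under every finitely supported law with $\mathbb Ezz^\top\preceq\sigma^2I$. Then there are $c_0\ge0$ and $M\succeq0$ with $c_0+\sigma^2\operatorname{tr}M=Q$ and*
$$F(v)\le c_0+\|z(v)\|_M^2\qquad\text{for all }v\in\mathcal V.$$

*(b) If $R(\delta,\theta)<\infty$, there are $c_0\ge0$ and $M\succeq0$ with $c_0+\sigma^2\operatorname{tr}M=R(\delta,\theta)$ and*
$$\tfrac12\|\delta(X\theta+v)-\theta\|_\Sigma^2+\tfrac12\|\delta(X\theta-v)-\theta\|_\Sigma^2\le c_0+\|v\|_M^2\qquad\text{for all }v\in\mathbb R^n.\tag{4}$$

*Proof.* For $S\succeq0$, let $\varphi(S)$ be the supremum of $\mathbb EF$ over finitely supported laws with $\mathbb Ezz^\top\preceq S$. This function is concave and nondecreasing. Mixing a law with the point mass at $v_0$ shows that it is finite. It therefore has a supergradient $M$ at the interior point $\sigma^2I$, and $M\succeq0$ by monotonicity. Thus
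$$F(v)\le\varphi\big(z(v)z(v)^\top\big)\le Q-\sigma^2\operatorname{tr}M+\|z(v)\|_M^2 .$$
Taking $v=v_0$ shows that $c_0=Q-\sigma^2\operatorname{tr}M\ge0$.

For (b), let $F(v)$ be the left side of (4), and let $z(v)=v$. If $\mathbb Evv^\top\preceq\sigma^2I$, then $v$ multiplied by a random sign is an admissible noise. So $\mathbb EF\le R(\delta,\theta)$, and (a) applies. ∎

**Lemma 3.** *For compact $\Theta$, there is a joint law of $(\theta,\xi)$ on $\Theta\times\mathbb R^n$ with $\mathbb E[\xi\mid\theta]=0$ and $\mathbb E[\xi\xi^\top\mid\theta]\preceq\sigma^2I$ such that*
$$R^\star(\Theta)\le\tfrac12\,\mathbb E\|\theta-\theta'\|_\Sigma^2,$$
*where $\theta'$ is a conditionally independent copy of $\theta$ given $y=X\theta+\xi$.*

*Proof.* The two constraints say that $\mathbb E[f(\theta)\xi]=0$ and $\mathbb E[f(\theta)\xi\xi^\top]\preceq\sigma^2\mathbb E[f(\theta)]I$ for all continuous $f\ge0$. The set $\mathcal J$ of such laws is convex and tight. It is weakly closed, by uniform integrability for the first constraint and lower semicontinuity for the second. So $\mathcal J$ is weakly compact.

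Restrict attention to continuous estimators with values in the convex hull of $\Theta$. The expected loss is then weakly continuous and affine in the law, and convex in the estimator. The minimax theorem of Fan (1953) gives
$$R^\star(\Theta)\le\max_{\mathcal J}\inf_\delta\mathbb E\|\delta(y)-\theta\|_\Sigma^2 .$$
These estimators approximate $\mathbb E[\theta\mid y]$ in $L^2$: approximate by a continuous function, then project onto the convex hull. The infimum is therefore the expected loss of $\mathbb E[\theta\mid y]$, which equals $\frac12\mathbb E\|\theta-\theta'\|_\Sigma^2$. ∎

### A.2 Proof of Theorem 1

**Part (a):** Write $L(a,\theta)$ for the right side of (1), and let $\bar R(\theta)=\sup_{\theta'\in B(\theta)}R(\delta,\theta')$. The vector $a$ ranges over a compact cube, on which $L(\cdot,\theta)$ is continuous and convex. By compactness, it suffices to satisfy $L(a,\theta_j)\le2\bar R(\theta_j)$ for finitely many points $\theta_j$ with $\bar R(\theta_j)<\infty$. By the minimax theorem, this is possible if every probability vector $(p_j)$ satisfies
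$$\min_a\sum_jp_jL(a,\theta_j)\le2\sum_jp_j\bar R(\theta_j).\tag{5}$$

Let $\tau_i=\sum_jp_j(u_i^\top\theta_j)^2$. Minimizing in each coordinate shows that the left side of (5) equals $\sum_is_i\tau_i/(1+\rho_i\tau_i/\sigma^2)$.

Set $t_i=\max\{1,\rho_i\tau_i/\sigma^2\}^{-1/2}$. Draw $J\sim p$ and independent uniform signs $\epsilon_i$, and let $\pi$ be the law of
$$\sum_i\epsilon_it_i(u_i^\top\theta_J)u_i\in B(\theta_J).$$
Then $C_\pi=U\,\mathrm{diag}(t_i^2\tau_i)U^\top$ and $\|G_\pi\|\le1$. Lemma 1 gives
$$2\sum_jp_j\bar R(\theta_j)\ge\sum_is_it_i^2\tau_i\ge\sum_i\frac{s_i\tau_i}{1+\rho_i\tau_i/\sigma^2},$$
which is (5).

**Part (b):** By (1), the worst-case risk of $\hat\theta_{\Lambda_{\rm opt}}$ on $B(\theta)$ is the stated sum. For the lower bound, let the parameter be $\sum_i\epsilon_iw_iu_i$ with independent uniform signs, and put $\mu_i=\epsilon_i\sqrt{\rho_i}\,w_i$. Given the signs, independently for each $i$ with $\mu_i\ne0$, let
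$$z_i=\begin{cases}\mu_i+\sigma^2/\mu_i&\text{with probability }\mu_i^2/(\mu_i^2+\sigma^2),\\0&\text{otherwise.}\end{cases}$$
Then $z_i$ has mean $\mu_i$ and variance $\sigma^2$. The vectors $Xu_i/\sqrt{\rho_i}$ are orthonormal, so the response $y=\sum_{\mu_i\ne0}z_iXu_i/\sqrt{\rho_i}$ has admissible noise.

With probability $\sigma^2/(\sigma^2+\rho_iw_i^2)$, the sign $\epsilon_i$ is not revealed and remains uniform given $y$. That coordinate then costs at least $s_iw_i^2$ on average. Summing over $i$ gives the claim.

**Part (c):** Zero noise is admissible, so $\|\delta(X\theta')-\theta'\|_\Sigma$ is bounded over $\theta'\in\mathbb R^d$. Apply (4) with $v=tXb$ for $b\in\mathbb R^d$, divide by $t^2$, and let $t\to\infty$. This gives $\|b\|_\Sigma^2\le\|Xb\|_M^2$, that is, $\Sigma\preceq X^\top MX$. Since $X(X^\top X)^{-1}X^\top\preceq I$,
$$R(\delta,\theta)\ge\sigma^2\operatorname{tr}M\ge\sigma^2\operatorname{tr}\big(X^\top MX(X^\top X)^{-1}\big)\ge\sigma^2\operatorname{tr}\big(\Sigma(X^\top X)^{-1}\big).\qquad∎$$

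### A.3 Proof of Theorem 2

The lower bounds follow from Lemma 1. For the upper bounds, take $\theta,\theta'$ from Lemma 3. The vector $\Delta=\theta-\theta'$ is centered, and
$$\mathbb E[X\Delta\Delta^\top X^\top]=2\,\mathbb E\operatorname{Cov}(X\theta\mid y)\preceq2\,\mathbb E[(X\theta-y)(X\theta-y)^\top]\preceq2\sigma^2I.$$
Using the law of $\Delta$ in (2) gives $\text{GM-COMP}(\Theta-\Theta)\ge\frac12\mathbb E\|\Delta\|_\Sigma^2\ge R^\star(\Theta)$. In the symmetric convex case $\Delta/2\in\Theta$, and its law gives $\text{GM-COMP}(\Theta)\ge\frac14\mathbb E\|\Delta\|_\Sigma^2\ge R^\star(\Theta)/2$.

It remains to construct $M$. Put $Q=\text{GM-COMP}(\Theta)$. A law on $\Theta$ with $\mathbb E[X\theta\theta^\top X^\top]\preceq\sigma^2I$ can be centered by a random sign, so it has $\mathbb E\|\theta\|_\Sigma^2\le Q$. Lemma 2(a) yields $c_0$ and $M$ with $c_0+\sigma^2\operatorname{tr}M=Q$ and
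$$\|v\|_\Sigma^2\le c_0+\|Xv\|_M^2\qquad\text{for all }v\in\Theta.$$
The first-order condition for $\hat\theta$ gives $\|X(\hat\theta-\theta)\|_M^2\le\xi^\top MX(\hat\theta-\theta)$, so $\|X(\hat\theta-\theta)\|_M\le\|\xi\|_M$. Taking $v=(\hat\theta-\theta)/2$, we obtain
$$\mathbb E\|\hat\theta-\theta\|_\Sigma^2\le4c_0+\mathbb E\|\xi\|_M^2\le4c_0+\sigma^2\operatorname{tr}M\le4Q.\qquad∎$$

### A.4 Proof of Corollary 1

For (a), let $\pi$ be uniform on $\{\pm be_j\}$. Then $\operatorname{tr}G_\pi=nb^2/\sigma^2$ and $\|G_\pi\|\le\kappa b^2/\sigma^2$, so Theorem 2(a) gives the lower bound. The zero estimator has MSE at most $b^2$, and least squares has MSE at most $\sigma^2$.

For (b), the functions $(t-j)_+$ with $j=0,\dots,k$ are linearly independent. Hence some nonzero combination $g$ is orthogonal to all polynomials of degree less than $k$ under the standard normal law. Scale it to have second moment $\sigma^2$, and draw $v\sim\mathcal N(0,I_p)$. The vector $(g(\langle v,x_i\rangle))_{i\le n}$ is centered. If $\hat g_\ell$ are the orthonormal Hermite coefficients of $g$, then
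$$(G_\pi)_{ij}=\sigma^{-2}\sum_{\ell\ge k}\hat g_\ell^2\langle x_i,x_j\rangle^\ell .$$
The diagonal entries equal one, and the others are at most $1/n$ in absolute value. Thus $\operatorname{tr}G_\pi=n$ and $\|G_\pi\|\le2$. This gives $r\ge n/2$, and Theorem 2(a) applies. ∎

### A.5 Proof of Theorem 3

The lower bound is Theorem 2(a). For the upper bound, rescale so that $\sigma=1$. Put $K=X\Theta$ and $D=\operatorname{diam}K$. A two-point prior shows that $r\ge\min\{1,D^2/4\}$. If $r<1$, a constant estimator has risk at most $D^2\le4r$, so we may assume $r\ge1$.

The proof rests on the following lemma, which we prove at the end of this subsection.

**Lemma 4.** *Let $r\ge1$ and $\eta\ge1$. Let $(\nu,\nu',y)$ be random vectors whose joint law is unchanged by exchanging $\nu$ and $\nu'$, where $\nu$ takes finitely many values in $K$. Suppose that*
$$\mathbb E[(y-\nu)(y-\nu)^\top\mid\nu]\preceq\eta I\qquad\text{and}\qquad\|\nu-\nu'\|\ge t\ \text{ almost surely}.$$
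*Then $t^2\le272\,\eta r^2$.*

**Reduction to a finite set:** Take $\theta,\theta',y$ from Lemma 3. Round $X\theta$ and $X\theta'$, by the same Borel map, to points $\nu$ and $\nu'$ of a finite $1$-net contained in $K$. The noise is conditionally centered and each rounding error has norm at most one. Therefore
$$\mathbb E[(y-\nu)(y-\nu)^\top\mid\nu]\preceq2I,\qquad R^\star(\Theta)\le\mathbb E\|\nu-\nu'\|^2+4.\tag{6}$$

**A tail bound:** Fix $t>0$, and suppose that $p=\mathbb P(\|\nu-\nu'\|\ge t)>0$. On the support of $\nu$, define the symmetric weights
$$\omega(a,b)=\mathbb P(\nu=a,\nu'=b)\,\mathbf 1\{\|a-b\|\ge t\},$$
which have total mass $p$. Repeatedly delete any point $a$ whose weight $\sum_b\omega(a,b)$, summed over the remaining points $b$, is less than $p\,\mathbb P(\nu=a)/2$. Deleting $a$ removes mass less than $p\,\mathbb P(\nu=a)$, so the process stops at a nonempty set $S$.

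Let $\mathcal E$ be the event that $\nu,\nu'\in S$ and $\|\nu-\nu'\|\ge t$. This event is symmetric in $\nu$ and $\nu'$, and $\mathbb P(\mathcal E\mid\nu=a)\ge p/2$ for every $a\in S$. By (6), the law conditioned on $\mathcal E$ satisfies the hypotheses of Lemma 4 with $\eta=4/p$. Hence
$$\mathbb P(\|\nu-\nu'\|\ge t)\le1088\,r^2/t^2.$$
Integrating over $1\le t\le D$ gives $\mathbb E\|\nu-\nu'\|^2\le1+2176\,r^2\log(e+D)$. Together with (6), this proves the theorem.

**Proof of Lemma 4:** Let $\pi$ be the law of $\nu$. Consider densities $f\ge0$ on its support, so that $\mathbb Ef(\nu)=1$. Let $m_f$ and $C_f$ be the mean and covariance of the law $f\pi$, and put $T(f)=\operatorname{tr}C_f$. By the definition of $r$,
$$T(f)\le r\max\{1,\|C_f\|\}.\tag{7}$$

Let $H(a,b)=2ab/(a+b)$ be the harmonic mean, with $H(0,0)=0$, and define
$$\Phi(f)=\mathbb E\,H\big(f(\nu),f(\nu')\big).$$
We have $H(a,b)\le2\min\{a,b\}$ and $\|\nu-\nu'\|^2\le2\|\nu-m_f\|^2+2\|\nu'-m_f\|^2$. It follows that
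$$t^2\,\Phi(f)\le8\,T(f).\tag{8}$$

Set $T_0=17\eta r^2$ and $\psi(T)=T_0/(2(T+T_0))$. The function $\psi$ is convex and decreasing, with values in $(0,\frac12]$. Let $f$ maximize the continuous function $\Phi(f)+\psi(T(f))$ over the compact set of densities. The constant density has $\Phi=1$, so $\Phi(f)\ge\frac12$, and (8) gives $t^2\le16\,T(f)$. It suffices to show that $T(f)\le T_0$.

Suppose instead that $T=T(f)>T_0$. Then $T>r$, and (7) shows that the top eigenvalue $\lambda$ of $C_f$ satisfies $\lambda\ge T/r$. Let $u$ be a corresponding unit eigenvector, and put
$$g(a)=\langle u,a-m_f\rangle,\qquad f_s=f\cdot(1+sg).$$
For $s$ near zero, $f_s$ is a density with mean $m_f+s\lambda u$. Hence $T(f_s)=T+\beta s-\lambda^2s^2$ for some real $\beta$. Since $\psi''\ge0$,
$$\frac{d^2}{ds^2}\psi(T(f_s))\Big|_{s=0}\ge\frac{T_0\lambda^2}{(T+T_0)^2}\ge\frac{T_0}{4r^2}>4\eta.\tag{9}$$

For $a,b>0$ and real $\gamma,\gamma'$, differentiation gives
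$$\frac{d^2}{ds^2}H\big(a(1+s\gamma),\,b(1+s\gamma')\big)\Big|_{s=0}=-\frac{4a^2b^2}{(a+b)^3}(\gamma-\gamma')^2\ge-\min\{a,b\}(\gamma-\gamma')^2.$$
If $ab=0$, the function of $s$ vanishes, so the final bound still holds. Also,
$$(g(\nu)-g(\nu'))^2\le2\langle u,y-\nu\rangle^2+2\langle u,y-\nu'\rangle^2 .$$
The vector $u$ is non-random, so the moment hypothesis gives
$$\frac{d^2}{ds^2}\Phi(f_s)\Big|_{s=0}\ge-2\,\mathbb E\big[f(\nu)\langle u,y-\nu\rangle^2\big]-2\,\mathbb E\big[f(\nu')\langle u,y-\nu'\rangle^2\big]\ge-4\eta.\tag{10}$$
By (9) and (10), the objective has a positive second derivative along $f_s$ at its maximizer, which is a contradiction. Therefore $t^2\le16T_0=272\,\eta r^2$. ∎

### A.6 Proof of Proposition 1

Given a feasible family, let $\hat\theta$ minimize $q_\theta(y)$ over $\Theta$. Then
$$\|\hat\theta-\theta\|_\Sigma^2\le q_{\hat\theta}(y)+q_\theta(y)\le2q_\theta(y).$$
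Taking expectations gives $R^\star\le2V$.

Conversely, let $\delta$ have finite risk on $\Theta$. For each $\theta$, let $\tilde q_\theta(y)$ be the right side of (4) at $v=y-X\theta$. Then $\|\delta(y)-\theta\|_\Sigma^2\le2\tilde q_\theta(y)$, and so $\|\theta-\theta'\|_\Sigma^2\le4\tilde q_\theta(y)+4\tilde q_{\theta'}(y)$. The family $(4\tilde q_\theta)$ is feasible and has value $4\max_\theta R(\delta,\theta)$. ∎

### A.7 Proof of Theorem 4

We take $\sigma=1$ and use two published results.

*Restricted invertibility* (Spielman and Srivastava, 2012). Let $W$ be a nonzero matrix with $N$ columns, and let $0<\epsilon<1$. Then some $\lfloor\epsilon^2\|W\|_F^2/\|W\|^2\rfloor$ columns have a Gram matrix whose least eigenvalue is at least $(1-\epsilon)^2\|W\|_F^2/N$.

*Sections of the $\ell_1$-ball* (Kashin, 1977; Garnaev and Gluskin, 1984). For $1\le k<d$ there is a $k\times d$ matrix $A$ with orthonormal rows such that $\|v\|\le\gamma\|v\|_1$ for all $v\in\ker A$, where $\gamma=\min\{1,C\sqrt{\log(ed/k)/k}\}$.

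**Part (a):** Let $K=X\Theta$. For a distribution on $K$ with mean $\bar\mu$ and covariance $G$, define $\mathrm{df}=\operatorname{tr}(G(I+G)^{-1})$. By compactness, some distribution maximizes this quantity. Moving mass toward $\mu\in K$ changes $G$ in the direction $(\mu-\bar\mu)(\mu-\bar\mu)^\top-G$. Optimality therefore implies
$$\|(I+G)^{-1}(\mu-\bar\mu)\|^2\le\operatorname{tr}\big(G(I+G)^{-2}\big)\qquad\text{for all }\mu\in K.$$
The left side is the squared bias of the centered ridge fit $\bar\mu+G(I+G)^{-1}(y-\bar\mu)$. The variance of this fit is at most $\operatorname{tr}(G^2(I+G)^{-2})$, so its risk is at most $\mathrm{df}$.

It remains to show that $\mathrm{df}\le360\,r(1+r)$ for every distribution on $K$. By continuity, we may assume that the distribution is uniform on a list $\mu_1,\dots,\mu_N$, with repetitions allowed. Definition (3) gives $r\ge\min\{1,\mathrm{df}\}$, which settles the case $\mathrm{df}<4$. Now let $\mathrm{df}\ge4$, so that $r\ge1$.

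Let $W$ have columns $(I+G)^{-1/2}(\mu_i-\bar\mu)/\sqrt N$. Then $\|W\|\le1$ and $\|W\|_F^2=\mathrm{df}$. Restricted invertibility with $\epsilon=\frac12$ selects $s=\lfloor\mathrm{df}/4\rfloor\ge\mathrm{df}/8$ points, relabeled $\mu_1,\dots,\mu_s$, such that
$$\Big\|\sum_{i\le s}\beta_i(\mu_i-\bar\mu)\Big\|^2\ge\frac{\mathrm{df}}4\|\beta\|^2\qquad\text{for all }\beta\in\mathbb R^s.\tag{11}$$

Let $\nu\in K$ be the average of these points. Suppose a random $v\in K-\nu$ has $\mathbb Evv^\top\preceq I$. The equal mixture of the law of $\nu+v$ with the point mass at $\nu$ has covariance between $\frac14\mathbb Evv^\top$ and $I$. Hence $\mathbb E\|v\|^2\le4r$. Lemma 2(a) then gives $M\succeq0$ with $\operatorname{tr}M\le4r$ and $\|v\|^2\le4r+\|v\|_M^2$ on $K-\nu$.

Let $E$ be spanned by the eigenvectors of $M$ with eigenvalue above $\frac12$. Then
$$\dim E\le8r,\qquad\|v\|^2\le8r\quad\text{for all }v\in(K-\nu)\cap E^\perp.\tag{12}$$

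Consider the polytope of probability vectors $\alpha\in\mathbb R^s$ with $\sum_i\alpha_i\mu_i-\nu\in E^\perp$. It contains the uniform vector, so it has a vertex. A vertex has at most $\dim E+1$ nonzero entries, and so $\|\alpha\|^2\ge1/(8r+1)$. By convexity, $\sum_i\alpha_i\mu_i\in K$. Applying (11) with $\beta_i=\alpha_i-1/s$, together with (12), gives
$$8r\ge\frac{\mathrm{df}}4\Big(\frac1{8r+1}-\frac1s\Big)\ge\frac{\mathrm{df}}{4(8r+1)}-2.$$
Thus $\mathrm{df}\le4(8r+1)(8r+2)\le360r^2$. The second inequality in (a) follows from $r\le2R^\star$.

**Part (b):** Let $d=\lceil k^2/\log k\rceil$, so that $d\gamma^2\le Ck$, and take
$$X=\begin{pmatrix}2dA\\\sqrt d\,I_d\end{pmatrix}.$$
Suppose $\|v\|_1\le2$. The vector $v-A^\top Av$ lies in $\ker A$ and has $\ell_1$-norm at most $2+\sqrt d\,\|Av\|$. Hence $\|v\|\le2\gamma+2\sqrt d\,\|Av\|$, and
$$\|Xv\|^2\le8d\gamma^2+3\|2dAv\|^2.$$
Fit least squares over the $\ell_1$-ball using only the first $k$ responses. As in Appendix A.3, its error $v$ satisfies $\mathbb E\|2dAv\|^2\le k$. Therefore $R^\star\le8d\gamma^2+3k\le Ck$.

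Under the uniform prior on $\{\pm e_j\}$, the matrix $G=XX^\top/d$ has $d$ eigenvalues that are at least one. With noise covariance $I$, the best affine rule has average risk $\operatorname{tr}(G(I+G)^{-1})\ge d/2$. ∎

### A.8 Proof of Theorem 5

**The model:** For an integer $j\ge1$, put $q=2^{hj}$, $t=2^{(h-1)j}$ and $n=q^h$. Index the responses by $\mathbb F_q^h$. The polynomials in $h$ variables of total degree at most $t$ form a vector space over $\mathbb F_q$ of dimension $N=\binom{t+h}h$. Fix a map $\chi:\mathbb F_q\to\{\pm1\}$ that takes each value equally often. Let $\Theta$ consist of the vectors
$$\theta_f(x)=\sigma\sqrt{q/n}\;\chi(f(x)),\qquad x\in\mathbb F_q^h,$$
as $f$ ranges over these polynomials.

Set $m=\lceil N/(t+1)\rceil-1$. Since $N/(t+1)\ge2$,
$$m(t+1)<N\le4mt.\tag{13}$$
In particular, $m\ge t^{h-1}/(4\,h!)=n^{(1-1/h)^2}/(4\,h!)$ and $\log|\Theta|\le4mt\log q$.

**The noise:** For each repetition, draw independent uniform $a,b\in\mathbb F_q^h$, and let
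$$y=\frac nq\sum_{s\in\mathbb F_q}\theta_f(a+sb)\,e_{a+sb}.$$
The points $a+sb$ are uniform and pairwise independent. Therefore $\mathbb Ey=\theta_f$, and
$$\operatorname{Cov}(y)\preceq\Big(\frac nq\Big)^2\cdot q\cdot\frac{\sigma^2q}{n^2}\,I=\sigma^2I.$$
So the noise is admissible.

**The lower bound:** Draw $f$ uniformly. Reveal to the estimator all $m$ pairs $(a,b)$ and the polynomials $s\mapsto f(a+sb)$, which together determine the observations. Each of these polynomials has at most $t+1$ coefficients, and they are linear in $f$.

By (13), some nonzero polynomial $g$ of degree at most $t$ restricts to zero on all $m$ lines. The conditional law of $f$ is invariant under adding multiples of $g$. By the Schwartz–Zippel lemma, $g$ is nonzero at no fewer than $(1-t/q)n\ge n/2$ points. At each such point $f(x)$ is conditionally uniform, so $\theta_f(x)$ has conditional variance $\sigma^2q/n$. Every estimator therefore has average risk at least
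$$\frac{\sigma^2q}2\ge\frac q{8t\log q}\cdot\frac{\sigma^2\log|\Theta|}m.$$
The theorem follows because $q/t=n^{1/h^2}$ and $q\le n$. ∎
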